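# A Cayley–Hamilton Proof of the Persistent-Transient Decomposition for Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Xu and Aggarwal on policy evaluation in an arbitrary finite Markov chain. It states that the peripheral subspace $\mathcal K(P)$ is the smallest invariant subspace with a strictly stable quotient, and that each choice of gauge splits the reward uniquely as $r=g^\star+(I-P)v^\star$ with $g^\star\in\mathcal K(P)$. Existing proofs pass through a Jordan form and an infinite Lyapunov series. We derive the theorem from one identity, $p(P)f(P)=0$, where $p$ has its roots on the unit circle and $f$ has its roots inside it. Minimality, contraction and the decomposition each follow in a few lines, and both the contracting norm and $v^\star$ are explicit finite sums. The same norm construction gives a short proof of the accompanying sample-based guarantee and removes two of its hypotheses.

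## 1 Introduction

A stationary policy in a finite decision process induces a transition matrix $P$ and a reward vector $r$. Average-reward theory summarizes this pair by a gain and a bias [11, 12]. Since the gain is invariant under $P$, it cannot record a reward pattern that cycles forever. Xu and Aggarwal [14] replace it by a profile in the peripheral subspace $\mathcal K(P)$, which contains the cyclic modes as well. Their main result, Theorems 1–3 of [14], has three parts: $\mathcal K(P)$ is the minimal stabilizing subspace, $P$ contracts modulo $\mathcal K(P)$, and the reward has a unique gauge-fixed decomposition. The question here is how little one needs to prove this.

The existing route first puts $P$ in a canonical form. In [14], minimality uses an invariant complement of $\mathcal K(P)$. Contraction uses a complex Jordan form, a passage back to the real quotient, coordinates on that quotient, and a Lyapunov series. The decomposition then comes from inverting the quotient operator and transporting the solution to the gauge. The general stability theorem of Chen et al. [3] also rests on a Jordan form.

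Our route never changes basis. We sort the eigenvalues into two polynomials, $p$ for those on the unit circle and $f$ for the rest. The Cayley–Hamilton theorem then gives

$$
\operatorname{range} f(P)\ \subseteq\ \ker p(P)=\mathcal K(P).
$$

Thus $f$ annihilates the quotient operator, and all three parts can be read from this fact. No invariant complement, triangularization, spectral radius formula or limit is needed. The polynomial devices are classical and come from Putzer's algorithm [13] and polynomial extrapolation [2]. Appendix A compares the argument with earlier work.

**Contributions.** Theorems are numbered as in [14], where the underlying results first appeared. No result of that paper is used in a proof.

- We prove the main result (Theorems 1–3) for every finite chain, reward and gauge, with finite formulas for the norm and the transient component. The complete argument is in Appendices B.1–B.4.
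- We obtain the comparison with gain and bias (Theorem 4) by writing down the correction term, and we identify the anchor basis without Perron–Frobenius theory.
- We prove the sample-based guarantee (Theorem 5) without assuming that the basis error is small or that the noise has a bounded conditional second moment.

## 2 Formulation

Let $P$ be a row-stochastic $n\times n$ matrix, $(X_t)$ the associated chain, and $r\in\mathbb R^n$. The $t$-step return is $J_t=\sum_{j<t}P^jr$, with $J_0=0$. It satisfies

$$
(I-P)J_t=r-P^tr. \tag{1}
$$

Because $\|Px\|_\infty\le\|x\|_\infty$, every eigenvalue of $P$ has modulus at most one.

For a $P$-invariant subspace $K\subseteq\mathbb R^n$, let $[x]$ be the class of $x$ in $\mathbb R^n/K$ and put $\bar P_K[x]=[Px]$. We write $\operatorname{spr}$ for spectral radius, taken to be zero on the zero space.

### 2.1 Classical gain and bias

The Cesàro limit $P^\infty=\lim_T T^{-1}\sum_{t<T}P^t$ exists. It is a projection onto the fixed vectors of $P$, and $P^\infty P=PP^\infty=P^\infty$. The gain is $\rho=P^\infty r$, and the normalized bias is the vector $h$ satisfying

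$$
r=\rho+(I-P)h,\qquad P^\infty h=0 .
$$

These standard facts [11, 12] are needed only for Theorem 4.

## 3 Peripheral quotient and decomposition from one polynomial identity

This section states the structural results and explains what each takes from the polynomial identity. Proofs are in Appendix B.

### 3.1 The peripheral subspace as a kernel

A *non-decaying mode* is a vector in a generalized eigenspace $\ker(P-\mu I)^n\subseteq\mathbb C^n$ with $|\mu|=1$. The space $\mathcal K(P)$ consists of the real vectors in the sum of these eigenspaces. Equivalently, it is spanned by the real and imaginary parts of the non-decaying modes. A mode vanishes in $\mathbb R^n/K$ when both parts lie in $K$.

Let $\mu$ run over the distinct eigenvalues of modulus one. List the other eigenvalues, with multiplicity, as $\lambda_1,\dots,\lambda_m$. Put $\beta=\max_j|\lambda_j|<1$, with $\beta=0$ if $m=0$, and define

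$$
p(z)=\prod_{\mu}(z-\mu)^n,\qquad
f(z)=\prod_{j=1}^m\frac{z-\lambda_j}{1-\lambda_j}=\sum_{t=0}^m c_tz^t .
$$

Both polynomials are real, and $f(1)=1$. Appendix B.1 verifies that

$$
\mathcal K(P)=\ker p(P),\qquad p(P)f(P)=0. \tag{2}
$$

### 3.2 Minimality and contraction

**Theorem 1 (Minimal quotient).** *For a $P$-invariant subspace $K\subseteq\mathbb R^n$, these conditions are equivalent:*

1. *$\operatorname{spr}(\bar P_K)<1$;*
2. *$\mathcal K(P)\subseteq K$;*
3. *all non-decaying modes vanish in $\mathbb R^n/K$.*

*In particular, $\mathcal K(P)$ is the unique smallest invariant subspace with a strictly stable quotient. The operator $\bar P=\bar P_{\mathcal K(P)}$ has spectral radius $\beta$.*

Each polynomial supplies one direction: $f$ shows that removing $\mathcal K(P)$ suffices, and $p$ shows that it is necessary. To obtain a norm, we apply the factors of $f$ one at a time and record the intermediate vectors.

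**Lemma 1 (A finite contracting seminorm).** *Let $A$ and $L$ be commuting real square matrices with $L\prod_{j=1}^m(A-\lambda_jI)=0$, for complex numbers $\lambda_j$ satisfying $|\lambda_j|\le\beta<\gamma$. Put*

$$
L_0=L,\qquad L_j=\frac{L_{j-1}(A-\lambda_jI)}{\gamma-\beta},\qquad
\|x\|_*=\bigl\|(L_0x,\dots,L_{m-1}x)\bigr\|_2 .
$$

*Then $\|\cdot\|_*$ is a seminorm with kernel $\ker L$, and $\|Ax\|_*\le\gamma\|x\|_*$ for all $x$.*

**Theorem 2 (Contraction).** *For every $\gamma\in(\beta,1)$, the space $\mathbb R^n/\mathcal K(P)$ carries an inner-product norm $\|\cdot\|_{\rm q}$ in which $\bar P$ is a $\gamma$-contraction. Writing $\|v\|_{\rm q}=\|[v]\|_{\rm q}$, we have $\|Pv\|_{\rm q}\le\gamma\|v\|_{\rm q}$ for all $v\in\mathbb R^n$.*

The finite sum therefore provides what the Lyapunov series provides in [14]: an inner product, and any contraction factor above the spectral radius.

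### 3.3 Gauge-fixed decomposition

A *gauge* is a linear projection $\Pi$ with kernel $\mathcal K(P)$. It need not commute with $P$.

**Theorem 3 (Decomposition).** *For each $r$ and each gauge $\Pi$, exactly one $v^\star\in\operatorname{range}\Pi$ solves $v^\star=\Pi(r+Pv^\star)$. It satisfies $[v^\star]=[r]+\bar P[v^\star]$. Together with $g^\star=r-(I-P)v^\star$, it forms the unique pair such that*

$$
r=g^\star+(I-P)v^\star,\qquad g^\star\in\mathcal K(P),\qquad v^\star\in\operatorname{range}\Pi .
$$

*Explicitly,*

$$
v^\star=\Pi\sum_{t=0}^m c_tJ_t. \tag{3}
$$

The proof checks (3) directly and uses neither Theorem 1 nor Theorem 2.

### 3.4 Comparison with gain and bias

**Theorem 4 (Comparison).** *We have $P^\infty g^\star=\rho$ and $\Pi h=v^\star$. Exactly one $\psi\in\mathcal K(P)\cap\ker P^\infty$ satisfies $g^\star=\rho+(I-P)\psi$, and for this vector $h=v^\star+\psi-P^\infty v^\star$.*

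The reason is that $h$ and $v^\star$ solve the same quotient equation. The correction is $\psi=(I-P^\infty)(h-v^\star)$.

### 3.5 Anchor gauge

Let $F_i$ be the closed irreducible classes and $d_i$ their periods. Write $C_{i,k}$, with $k$ taken modulo $d_i$, for the cyclic classes, so that a step from $C_{i,k}$ lands in $C_{i,k+1}$. Pick an anchor $a_{i,k}$ in each $C_{i,k}$. Let $\mathcal A$ be the set of anchors, $N=|\mathcal A|$, and $W$ the space of vectors vanishing on $\mathcal A$. For $a=a_{i,k}$, define

$$
b_a(s)=b_{i,k}(s)=\mathbb P_s\{X_t\in C_{i,k+t}\text{ for all large }t\}.
$$

Once the chain enters a closed class, its phase minus the elapsed time stays constant. These functions are therefore the phase-offset absorption probabilities of [14].

**Lemma 2 (Anchor basis).** *The vectors $b_a$ form a basis of $\mathcal K(P)$, and $b_a(a')=\mathbf 1\{a=a'\}$ for $a,a'\in\mathcal A$. The map $\Pi v=v-\sum_a v(a)b_a$ is a gauge with range $W$.*

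In [14], the spanning property comes from counting peripheral eigenvalues with the Perron–Frobenius theorem. We show instead that a peripheral vector vanishing on the anchors must be zero.

## 4 Consequences for evaluation

Formula (3) says that finitely many returns determine the transient component, with weights that depend only on the eigenvalues. For example, take the three-state chain from [14] in which states 1 and 2 move to 3, and 3 moves uniformly to 1 or 2. Its eigenvalues are $1,-1,0$, so $f(z)=z$ and $v^\star=\Pi r$. With $r=(0,2,0)^\top$ and anchors $1,3$, this gives $v^\star=(0,2,0)^\top$ and $g^\star=(0,0,1)^\top$.

Conversely, the decomposition determines every return, as observed in [14]. Applying $\sum_{t<H}P^t$ to it gives

$$
J_H=\sum_{t<H}P^tg^\star+v^\star-P^Hv^\star .
$$

Define $\widehat J_H$ by substituting estimates $(\widehat g,\widehat v)$ on the right. Since $\|P^t\|_\infty=1$,

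$$
\|\widehat J_H-J_H\|_\infty\le H\|\widehat g-g^\star\|_\infty+2\|\widehat v-v^\star\|_\infty. \tag{4}
$$

## 5 Sample-based estimation

We now take $\Pi$ to be the anchor gauge and analyze the estimator of [14] without changing it.

### 5.1 The learned gauge

As in Theorem 5 of [14], we condition on correct recovery of the closed and cyclic classes, and on the estimated weights $\widehat b$. Each $\widehat b(s)=(\widehat b_a(s))_{a\in\mathcal A}$ is a probability vector. It equals $b(s)$ when $s$ is recurrent, and $\max_s\|\widehat b(s)-b(s)\|_1\le\varepsilon_b$. Hence $\widehat\Pi v=v-\sum_av(a)\widehat b_a$ defines a projection onto $W$ with

$$
\|\widehat\Pi\|_\infty\le2,\qquad \|\widehat\Pi-\Pi\|_\infty\le\varepsilon_b. \tag{5}
$$

### 5.2 Projected iteration and reconstruction

At step $t$, draw one fresh successor of every state. Let $P_t$ be the zero-one stochastic matrix recording these draws. From a fixed $v_0\in W$, iterate

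$$
v_{t+1}=\widehat\Pi\bigl((1-\alpha_t)v_t+\alpha_t(r+P_tv_t)\bigr),\qquad \alpha_t=\frac{\alpha}{t+t_0}.
$$

After $T$ steps, draw $J$ fresh successors of each anchor $a$, with empirical distribution $\widetilde P(a,\cdot)$. Output $\widehat v=v_T$ and

$$
\widehat g=\sum_a\widehat\theta_a\widehat b_a,\qquad \widehat\theta_a=r(a)+(\widetilde Pv_T)(a)-v_T(a).
$$

**Theorem 5 (Estimation).** *Suppose $\alpha(1-\beta)>1/2$ and $t_0\ge\alpha$. For all $T,J\ge1$,*

$$
\mathbb E\|\widehat v-v^\star\|_\infty\le C\bigl(T^{-1/2}+\varepsilon_b\bigr),
$$

$$
\mathbb E\|\widehat g-g^\star\|_\infty\le C\bigl(T^{-1/2}+\varepsilon_b\bigr)+\|v^\star\|_\infty\sqrt{\frac{2\log(2N)}{J}} .
$$

*The constant $C$ depends only on $P,r,\mathcal A,\alpha,t_0$ and a bound on $\|v_0\|_\infty$.*

Every seminorm on $\mathbb R^n$ is at most a constant times $\|\cdot\|_\infty$, so the first bound also holds in $\|\cdot\|_{\rm q}$. Inequality (4) then controls the returns. The factor $\log(2N)$ agrees with the formal statement in the appendix of [14].

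The original theorem assumes a learned contraction factor $\widehat\gamma<1$, and its formal version takes $\alpha(1-\widehat\gamma)>1/2$. Since $\widehat\gamma\ge\beta$, our stepsize condition covers that case. We need no assumption on $\widehat\gamma$ because errors in $\widehat b$ do not move the eigenvalues of $\widehat\Pi P$ on $W$.

The original theorem also assumes a uniform bound on the conditional second moment of the noise. This can fail with two states. Let state 1 have reward one, and let it stay put or move to an absorbing zero-reward state with equal probability. If $v_0=0$ and the first $t$ samples from state 1 all stay, then $v_t(1)=\sum_{j<t}\alpha_j$. The conditional variance $v_t(1)^2/4$ is then unbounded in $t$. Our proof, in Appendix C, needs only an unconditional bound and derives it.

## 6 Conclusion

The minimal quotient, its contraction and the persistent-transient decomposition all follow from $p(P)f(P)=0$. The roots of $p$ and $f$ give minimality, the partial products of $f$ give the norm, and the coefficients of $f$ give the transient component. Because the norm is explicit, it also applies uniformly to every learned gauge, which removes the perturbation analysis from the sample-based guarantee.

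## Appendix A. Related work

We group earlier work by what it contributes to the present argument.

### A.1 Peripheral quotients and seminorm contraction

The decomposition, anchor gauge and estimator are due to Xu and Aggarwal [14]. For a general matrix, Chen et al. [3] characterize the subspaces modulo which the dynamics are stable. They use a Jordan form for sufficiency, an induction over generalized eigenvectors for necessity, and a Lyapunov series for the quadratic norm. Seminorm contraction for stochastic matrices is also studied in [5]. The proofs in [3, 14] are the only ones we know for the minimal-quotient theorem. Appendices B.2 and B.3 replace those three steps.

### A.2 Polynomial methods in linear algebra

One could shorten the existing proofs by quoting the textbook construction of a norm adapted to the spectral radius [8, Lemma 5.6.10]. That construction triangularizes the matrix and rescales its coordinates geometrically. Lemma 1 borrows the geometric weights and applies them to Putzer's products [13], whose use for matrix powers appears in [6]. This removes the triangularization, and the factor $L=p(P)$ removes the need for coordinates on the quotient.

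Using Cayley–Hamilton in place of canonical forms is an established idea [7, 13]. That theorem follows from the adjugate identity, so it conceals no canonical form. The Bézout step in Appendix B.1 is the standard one from the primary decomposition. Formula (3) is the finite termination identity of polynomial extrapolation [2], taken modulo $\mathcal K(P)$.

### A.3 Markov chain structure and stochastic approximation

The volume argument in Appendix B.6 is folklore, and the positivity argument after it is of Doeblin's type. Separating the mean from the fluctuation is standard for linear stochastic approximation, as in [9], and the variance recursion is of the kind studied by Chung [4]. The analysis in [14] constructs a perturbed fixed point, proves convergence to it, and bounds its distance from $v^\star$. We measure the error from $v^\star$ throughout and obtain stability from a block-triangular form of the learned operator.

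## Appendix B. Proofs for Section 3

### B.1 Proof of the identities (2)

The characteristic polynomial of $P$ divides $pf$. By the Cayley–Hamilton theorem, which says that a matrix satisfies its characteristic polynomial, $p(P)f(P)=0$.

Clearly $p(P)$ kills every non-decaying mode. Conversely, the polynomials $p_\mu=p/(z-\mu)^n$ have no common root, so $\sum_\mu u_\mu p_\mu=1$ for some polynomials $u_\mu$. If $p(P)x=0$, then $x=\sum_\mu u_\mu(P)p_\mu(P)x$, and $(P-\mu I)^n$ kills the term indexed by $\mu$. Thus the complex kernel of $p(P)$ is the span of the non-decaying modes, and its real kernel is $\mathcal K(P)$. ∎

### B.2 Proof of Theorem 1

Conditions 2 and 3 agree by definition.

Suppose $\mathcal K(P)\subseteq K$. By (2), $f(P)$ maps into $K$, so $f(\bar P_K)=0$. Every eigenvalue of $\bar P_K$ is then a root of $f$, and $\operatorname{spr}(\bar P_K)\le\beta<1$.

Suppose $\operatorname{spr}(\bar P_K)<1$. No root of $p$ is an eigenvalue of $\bar P_K$, so $p(\bar P_K)$ is invertible. For $x\in\mathcal K(P)$ we have $p(\bar P_K)[x]=[p(P)x]=0$, and hence $x\in K$.

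Finally, an eigenvector for $\lambda_j$ survives in the complexified quotient by $\ker p(P)$, because $p(\lambda_j)\ne0$. Therefore $\operatorname{spr}(\bar P)=\beta$. ∎

### B.3 Proofs of Lemma 1 and Theorem 2

Each $L_j$ is a polynomial in $A$ times $L$, and $L_0=L$. So $\|x\|_*=0$ exactly when $Lx=0$. Since $L_{j-1}A=\lambda_jL_{j-1}+(\gamma-\beta)L_j$ and $L_m=0$,

$$
(L_0Ax,\dots,L_{m-1}Ax)=(\lambda_1L_0x,\dots,\lambda_mL_{m-1}x)+(\gamma-\beta)(L_1x,\dots,L_{m-1}x,0).
$$

The triangle inequality gives $\|Ax\|_*\le\beta\|x\|_*+(\gamma-\beta)\|x\|_*$, which proves Lemma 1.

For Theorem 2, take $A=P$ and $L=p(P)$. By (2), the lemma applies and the seminorm has kernel $\mathcal K(P)$. Its square is a quadratic form, so $\|[x]\|_{\rm q}=\|x\|_*$ is the required inner-product norm. ∎

### B.4 Proof of Theorem 3

For $v\in\operatorname{range}\Pi$ we have $\Pi v=v$, so

$$
v=\Pi(r+Pv)\iff r-(I-P)v\in\mathcal K(P)\iff [v]=[r]+\bar P[v].
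$$

Each class $[w]$ has exactly one representative in $\operatorname{range}\Pi$, namely $\Pi w$. It therefore suffices to show that exactly one class solves the last equation.

For existence, put $w=\sum_tc_tJ_t$. By (1), (2) and $\sum_tc_t=1$,

$$
r-(I-P)w=\sum_tc_tP^tr=f(P)r\in\mathcal K(P).
$$

For uniqueness, the difference $y$ of two solution classes satisfies $\bar Py=y$. Hence $y=f(1)y=f(\bar P)y=0$, by (2). ∎

### B.5 Proof of Theorem 4

Applying $P^\infty$ to the decomposition gives $P^\infty g^\star=\rho$. Fixed vectors of $P$ lie in $\mathcal K(P)$, so $r-(I-P)h=\rho\in\mathcal K(P)$. By the uniqueness just proved, $h-v^\star\in\mathcal K(P)$ and $\Pi h=v^\star$.

Put $\psi=(I-P^\infty)(h-v^\star)=h-v^\star+P^\infty v^\star$. This vector lies in $\mathcal K(P)\cap\ker P^\infty$, and

$$
(I-P)\psi=(I-P)(h-v^\star)=g^\star-\rho .
$$

The difference of two such vectors is fixed by $P$, hence by $P^\infty$. It also lies in $\ker P^\infty$, so it is zero. ∎

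### B.6 Proof of Lemma 2

The values $b_a(a')$ follow from the definition. They show that the $b_a$ are linearly independent and that $\Pi$ projects onto $W$ along their span. The Markov property gives $Pb_{i,k}=b_{i,k-1}$, so $P^{d_i}b_{i,k}=b_{i,k}$. Theorem 2 forces $\|b_{i,k}\|_{\rm q}=0$, that is, $b_{i,k}\in\mathcal K(P)$. Hence $\Pi$ maps $\mathcal K(P)$ into $\mathcal K(P)\cap W$, and it remains to show that this intersection is zero.

First, $P$ preserves the sup norm on $\mathcal K(P)$. Its eigenvalues there are roots of $p$, so its determinant there has modulus one. If $B$ is the unit ball of $(\mathcal K(P),\|\cdot\|_\infty)$, then $PB$ is a closed subset of $B$ with the same volume. A nonempty relatively open subset of a convex body has positive volume, so $PB=B$. This proves the claim.

Second, $P^t(s,\mathcal A)>0$ for every $s$ and all large $t$. Indeed, $s$ leads to a state $y$ in some $F_i$. The possible return times to $y$ are closed under addition and have greatest common divisor $d_i$, so they include all large multiples of $d_i$ [10, Chapter 1]. The lengths of paths from $y$ to the $d_i$ anchors of $F_i$ cover every residue modulo $d_i$. Concatenating these paths proves the claim.

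Choose one such $t$ for all states. For $w\in\mathcal K(P)\cap W$,

$$
\|w\|_\infty=\|P^tw\|_\infty\le\bigl(1-\min_sP^t(s,\mathcal A)\bigr)\|w\|_\infty,
$$

so $w=0$. ∎

## Appendix C. Proof of Theorem 5

Fix $\gamma\in(\beta,1)$ such that $\nu=\alpha(1-\gamma)>1/2$. At step $t$, write $u=t+t_0$, so that $u\ge\alpha\ge\nu$.

### C.1 Every learned gauge is stable

Let $A$ be the restriction of $\widehat\Pi P$ to $W$. Its entries, indexed by non-anchor states, are

$$
A(s,s')=P(s,s')-\sum_a\widehat b_a(s)P(a,s').
$$

If $s'$ is transient, the sum vanishes, and $P(s,s')=0$ for recurrent $s$. If $s$ is recurrent, then $\widehat b(s)=b(s)$. So $A$ is block triangular for the division into transient and recurrent states, and neither diagonal block depends on $\widehat b$. Its eigenvalues are therefore those of $\Pi P|_W$. The map $w\mapsto[w]$ identifies that operator with $\bar P$, so these eigenvalues have modulus at most $\beta$.

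By Cayley–Hamilton, Lemma 1 applies to $A$ and its eigenvalues with $L=I$. Each factor $A-\lambda I$ has sup norm at most 3, by (5). We obtain an inner-product norm on $W$ with

$$
\|Aw\|_*\le\gamma\|w\|_*,\qquad \|w\|_\infty\le\|w\|_*\le\kappa\|w\|_\infty,\qquad \kappa=n\Bigl(\frac3{\gamma-\beta}\Bigr)^n. \tag{6}
$$

The constant $\kappa$ does not depend on $\widehat b$.

### C.2 The mean error

Put $e_t=v_t-v^\star\in W$ and $\xi_t=\widehat\Pi(P_t-P)v_t$. Since $r+Pv^\star=v^\star+g^\star$, the update becomes

$$
e_{t+1}=A_te_t+\alpha_t\widehat\Pi g^\star+\alpha_t\xi_t,\qquad A_t=(1-\alpha_t)I+\alpha_tA. \tag{7}
$$

Here $\|A_t\|_*\le1-\nu/u$, and $\xi_t$ has mean zero given the past. Because $\Pi g^\star=0$, (5) gives

$$
\|\widehat\Pi g^\star\|_\infty\le\min\{2,\varepsilon_b\}\,\|g^\star\|_\infty. \tag{8}
$$

Let $\eta=\|\widehat\Pi g^\star\|_*/(1-\gamma)$. Taking expectations in (7) and then norms,

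$$
\|\mathbb Ee_{t+1}\|_*-\eta\le(1-\nu/u)\bigl(\|\mathbb Ee_t\|_*-\eta\bigr).
$$

Iterate, using $1-x\le e^{-x}$ and $\sum_{t<T}1/(t+t_0)\ge\log((T+t_0)/t_0)$. This yields

$$
\|\mathbb Ee_T\|_*\le\eta+\Bigl(\frac{t_0}{T+t_0}\Bigr)^{\nu}\|e_0\|_*. \tag{9}
$$

### C.3 The fluctuation

Let $V_t=\mathbb E\|e_t-\mathbb Ee_t\|_*^2$, so $V_0=0$. Center (7) and expand the square. The cross term has mean zero, and thus

$$
V_{t+1}\le(1-\nu/u)^2V_t+\alpha_t^2\,\mathbb E\|\xi_t\|_*^2. \tag{10}
$$

By (5) and (6), $\|\xi_t\|_*\le4\kappa\|v_t\|_\infty$. By (8) and (9), the means $\mathbb Ev_t$ are uniformly bounded. Hence $\mathbb E\|\xi_t\|_*^2\le C_0(1+V_t)$, with $C_0$ independent of $t$ and $\widehat b$. Now (10) gives $1+V_{t+1}\le(1+C_0\alpha_t^2)(1+V_t)$, so

$$
\mathbb E\|\xi_t\|_*^2\le\sigma^2:=C_0\exp\Bigl(C_0\sum_{j\ge0}\alpha_j^2\Bigr)<\infty .
$$

Put $D=\alpha^2\sigma^2/(\nu-\tfrac12)$. We claim that $V_t\le D/(u-\tfrac12)$. This holds at $t=0$. If it holds at $t$, then (10) and $0\le u-\nu\le u-\tfrac12$ give

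$$
V_{t+1}\le\frac{D(u-\nu)+D(\nu-\frac12)}{u^2}=\frac{D(u-\frac12)}{u^2}\le\frac D{u+\frac12},
$$

which completes the induction. Together with (9) and the Cauchy–Schwarz inequality, this shows

$$
\mathbb E\|e_T\|_*\le\Bigl(\frac{t_0}{T+t_0}\Bigr)^{\nu}\|e_0\|_*+\sqrt{\frac{D}{T+t_0-\frac12}}+\frac{\|\widehat\Pi g^\star\|_*}{1-\gamma}. \tag{11}
$$

The first bound of Theorem 5 follows from (6), (8) and $t_0\ge\nu>1/2$.

### C.4 The persistent profile

Both $v_T$ and $v^\star$ vanish on the anchors. Therefore

$$
\widehat\theta_a-g^\star(a)=(\widetilde Pe_T)(a)+Z_a,\qquad Z_a=(\widetilde Pv^\star)(a)-(Pv^\star)(a).
$$

Also, $\widehat g-g^\star=\sum_a(\widehat\theta_a-g^\star(a))\widehat b_a-\widehat\Pi g^\star$. Since $\widehat b(s)$ and $\widetilde P(a,\cdot)$ are probability vectors, (8) yields

$$
\|\widehat g-g^\star\|_\infty\le\|e_T\|_\infty+\max_a|Z_a|+\varepsilon_b\|g^\star\|_\infty .
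$$

We use Hoeffding's lemma with the sub-Gaussian maximal inequality [1, Chapter 2]: if each of $Z_1,\dots,Z_N$ is a centered average of $J$ independent variables in $[-M,M]$, then

$$
\mathbb E\max_a|Z_a|\le M\sqrt{2\log(2N)/J}.
$$

Taking $M=\|v^\star\|_\infty$ proves the second bound. ∎

**Remark (Constants).** The value of $\kappa$ is crude and serves only to make the bound uniform over all $\widehat b$. The derivation of (11) works for any inner-product norm in which $A$ is a $\gamma$-contraction, and for any $\sigma^2\ge\sup_t\mathbb E\|\xi_t\|_*^2$. Under the additional hypotheses of [14], it therefore applies directly in that paper's norm, with $\widehat\gamma$ in place of $\gamma$ and without $\kappa$.
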